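\documentclass[a4paper]{article}
\usepackage{latexsym,amssymb,amsmath,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\R}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\wC}{\widetilde C}
\newcommand{\ualpha}{\underline{\alpha}}
\newcommand{\la}{\lambda}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Local Parametrization of Pole-Assigning
State-Feedback Matrices}
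\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(F,G)$ be a real controllable system, and prescribe a similarity class
that satisfies Rosenbrock's inequalities. Baraga\~na, Puerta and Zaballa proved
that the matrices $K$ placing $F+GK$ in this class form a manifold. They found
its dimension, identified it with an orbit space, and parametrized it locally
by reduced forms. We give a short proof of these results, with the same charts.
It rests on two systems of linear equations. The first recovers the coordinates
from $K$, and gives both the manifold structure and the diffeomorphism with the
orbit space. The second is block triangular, and gives the reduced form for real
and nonreal eigenvalues alike.
\end{abstract}

\section{Introduction}

Applying a state feedback $u=Kx$ to the linear control system
\[
\dot x=Fx+Gu,\qquad F\in\RR^{n\times n},\quad G\in\RR^{n\times m},
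\]
replaces the state matrix $F$ by $F+GK$. In the \textit{pole assignment
problem} one chooses $K$ so as to prescribe the eigenvalues of $F+GK$. In its
general version the Jordan structure is prescribed as well. The data are then
real monic polynomials $\ualpha:\alpha_1\mid\dots\mid\alpha_n$ whose degrees add
up to $n$, and the solutions form the set
\[
\HH=\HH_{(F,G)}=\{K\in\RR^{m\times n}: F+GK\in\OO(\ualpha)\},
\]
where $\OO(\ualpha)$ is the class of real matrices with invariant polynomials
$\ualpha$. Throughout the paper $(F,G)$ is controllable.

Rosenbrock \cite{Ro70} determined when $\HH$ is nonempty (Proposition
\ref{prop.rosenbrock} below). Fix $A\in\OO(\ualpha)$. It is classical to write
the elements of $\HH$ as $K=ZP^{-1}$, where $PA=FP+GZ$; see
\cite{KlMo77,BhSo82}, and \cite{Du93,SNNP14} for general solutions with $mn$
parameters. These parameters are redundant, and the number really needed was
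studied by O'Reilly and Fahmy \cite{ORFa85}. The geometry of $\HH$ was described
by Baraga\~na, Puerta and Zaballa \cite{BPZ25}. Assuming $\HH\neq\emptyset$,
they proved the following.
\begin{itemize}
\item[(a)] $\HH$ is a submanifold of $\RR^{m\times n}$ of dimension $mn-N$,
where $N$ is the dimension of the centralizer of $A$
\cite[Theorem 3.2]{BPZ25}.
\item[(b)] Apart from a Euclidean factor, present when $\rank G<m$, $\HH$ is
diffeomorphic to the space of invertible truncated observability matrices of $A$
modulo the invertible matrices commuting with $A$ \cite[Theorem 4.8]{BPZ25}.
\item[(c)] This orbit space is covered by finitely many explicit open sets, in
each of which every orbit has a unique reduced form. The free entries of the
reduced form are local coordinates on the orbit space, and so yield local
coordinates on $\HH$ \cite[Theorems 5.8, 5.16, 5.20 and Section 6]{BPZ25}.
\end{itemize}
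In \cite{BPZ25}, (a) comes from transversality to the manifold $\OO(\ualpha)$,
and (b) from the quotient manifold theorem and a computation of differentials.
The longest part is (c). It uses the real Weyr form and its centralizer, an
inductive reduction by elementary matrices, a second induction for uniqueness,
and a separate treatment of nonreal eigenvalues.

Our aim is a simpler proof of (a), (b) and (c). The centralizer is a vector
space, so each orbit is an open subset of a \emph{linear subspace}. To intersect
it with an affine subspace of complementary dimension is therefore to solve
linear equations. Written in terms of $K$, these equations give a formula for
the local coordinates, and (a) and (b) follow together. For a suitable affine
subspace, the equations written in terms of the centralizer are block
triangular, and (c) follows. None of the tools listed in the previous paragraph
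is needed. The proof also shows that the charts and their inverses are rational,
and that each of the charts in (c) covers a dense subset of $\HH$.

The statements and the reduced form are due to \cite{BPZ25}, and the use of
truncated observability matrices goes back to Antoulas \cite{An83}. Cutting
orbits by a complementary affine subspace is the idea behind the usual charts of
a Grassmannian and behind Arnold's normal forms \cite{Ar71}. The description of
the centralizer by polynomial matrices is classical
\cite[Section 3.11]{Ja85}. In that notation the reduced forms become the
triangular matrices familiar from the cells of loop Grassmannians
\cite[Ch.~8]{PrSe86}; see also \cite{Sh82} for the related manifold of invariant
subspaces with fixed cyclic structure.

Section \ref{sec.prelim} fixes the notation and states the classical facts that
we use. Assertions (a) and (b) are proved in Section \ref{sec.geom}. The reduced
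form is obtained in Section \ref{sec.reduced}. Section \ref{sec.param} proves
(c), matches the charts with those of \cite{BPZ25}, and ends with an example.

\section{Notation and preliminary results}\label{sec.prelim}

\subsection{Submanifolds}

A \textit{local parametrization} of a set $S\subseteq\RR^p$ is a smooth
bijection $\varphi:\W\to S\cap\U$, with $\W\subseteq\RR^d$ and
$\U\subseteq\RR^p$ open, whose inverse is the restriction of a smooth map on
$\U$. The inverse is a \textit{local system of coordinates}. The set $S$ is an
(embedded) \textit{submanifold} of dimension $d$ if the images of such maps
cover it \cite[Ch.~1]{GuPo74}. A smooth map between manifolds is a submersion if
and only if every point of its domain lies in the image of a smooth local
section \cite[Ch.~7]{Lee03}.

\subsection{The centralizer}

Put $d_j=\deg\alpha_{n-j+1}$ for $1\le j\le n$, and $d_j=0$ for $j>n$. Fix
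$A\in\OO(\ualpha)$. Let $C_A=\{Y\in\RR^{n\times n}:AY=YA\}$, and let $\wC_A$ be
its group of invertible elements. Frobenius' formula \cite[Ch.~8]{Ga59}, which
is also verified in Section \ref{sec.poly}, reads
\begin{equation}\label{eq.N}
\dim C_A=N:=\sum_{j=1}^n(2j-1)d_j .
\end{equation}
We write $d=mn-N$.

\subsection{Feedback equivalence and pole assignment}\label{sec.feedback}

Let $k_1\ge\dots\ge k_m\ge0$ be the controllability indices of $(F,G)$. Their
sum is $n$. By Brunovsk\'y's theorem \cite{Br70}, there are invertible matrices
$T,Q$ and a matrix $K_0$ such that
$(F',G')=(T^{-1}(F+GK_0)T,\,T^{-1}GQ)$ is the system
\begin{equation}\label{eq.brunovsky}
\dot x_{i,\ell}=x_{i,\ell+1}\quad(1\le i\le m,\ 0\le\ell<k_i),
\qquad\text{where } x_{i,k_i}:=u_i .
\end{equation}
We order the state variables first by $\ell$ and then by $i$. Since
\[
T^{-1}(F+GK)T=F'+G'Q^{-1}(K-K_0)T,
\]
the affine automorphism $K\mapsto Q^{-1}(K-K_0)T$ of $\RR^{m\times n}$ maps
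$\HH_{(F,G)}$ onto $\HH_{(F',G')}$. So there is no loss in assuming, as we do
from now on, that $(F,G)$ is the system \eqref{eq.brunovsky}.

\begin{proposition}[Rosenbrock {\cite[Ch.~5]{Ro70}}]\label{prop.rosenbrock}
For a controllable pair, $\HH\neq\emptyset$ if and only if
\begin{equation}\label{eq.rosenbrock}
k_1+\dots+k_j\le d_1+\dots+d_j,\qquad 1\le j\le m .
\end{equation}
\end{proposition}

We assume \eqref{eq.rosenbrock} in the rest of the paper. Its case $j=m$ gives
$d_{m+1}=0$, so $A$ has at most $m$ Jordan blocks for each eigenvalue. This and
$\HH\ne\emptyset$ are the only consequences that we use.

\subsection{Truncated observability matrices}

Let $H\in\RR^{m\times n}$ have rows $h_1,\dots,h_m$. Its \textit{truncated
observability matrix} $P(H)\in\RR^{n\times n}$ has the rows $h_iA^\ell$,
$0\le\ell<k_i$, ordered like the state variables. Let $Z(H)\in\RR^{m\times n}$
have the rows $h_iA^{k_i}$. Clearly
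\begin{equation}\label{eq.equiv}
P(HY)=P(H)Y,\qquad Z(HY)=Z(H)Y\qquad(Y\in C_A).
\end{equation}

\begin{lemma}\label{lem.sylvester}
The map $H\mapsto(P(H),Z(H))$ is a linear bijection from $\RR^{m\times n}$ onto
the space of solutions $(P,Z)$ of $PA=FP+GZ$.
\end{lemma}
\begin{proof}
Call $p_{i,\ell}$ ($0\le\ell<k_i$) the rows of $P$, and $p_{i,k_i}$ the $i$th
row of $Z$. By \eqref{eq.brunovsky}, the equation says that
$p_{i,\ell}A=p_{i,\ell+1}$ for $0\le \ell<k_i$. So the rows $h_i=p_{i,0}$ are
arbitrary, and $p_{i,\ell}=h_iA^\ell$.
\end{proof}

\section{Geometric structure of $\HH$ and the orbit space}\label{sec.geom}

Define
\[
\Omega=\{H\in\RR^{m\times n}:\det P(H)\ne0\},\qquad
\kappa(H)=Z(H)P(H)^{-1}\quad(H\in\Omega).
\]
The set $\Omega$ is open, and $\wC_A$ acts on it by right multiplication. To
each $K\in\RR^{m\times n}$ we attach the linear subspace
\[
E_K=\{H\in\RR^{m\times n}:Z(H)=KP(H)\},
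\]
so that $\kappa^{-1}(K)=E_K\cap\Omega$.

\begin{lemma}\label{lem.fibres}
We have $\kappa(\Omega)=\HH$. If $H\in\Omega$ and $K=\kappa(H)$, then
\[
E_K=HC_A,\qquad \dim E_K=N,\qquad \kappa^{-1}(K)=H\wC_A .
\]
\end{lemma}
\begin{proof}
A matrix $K$ lies in $\HH$ if and only if $PA=FP+GKP$ for some invertible $P$.
By Lemma \ref{lem.sylvester}, this means that $Z(H)=KP(H)$ for some
$H\in\Omega$. Hence $\kappa(\Omega)=\HH$.

Let $K=\kappa(H)$. Then $HC_A\subseteq E_K$ by \eqref{eq.equiv}. If $H'\in E_K$,
then both $P(H)$ and $P(H')$ solve $PA=(F+GK)P$, so $Y=P(H)^{-1}P(H')$ commutes
with $A$. Now $P(H')=P(HY)$ and $Z(H')=KP(H)Y=Z(HY)$, whence $H'=HY$ by Lemma
\ref{lem.sylvester}. Finally, $P(HY)=P(H)Y$ shows that $Y\mapsto HY$ is
injective on $C_A$, and that $HY\in\Omega$ exactly when $Y$ is invertible.
\end{proof}

In particular $d=mn-N\geq 0$. The next lemma produces all the local
parametrizations in this paper.

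\begin{lemma}\label{lem.slice}
Let $R:\RR^d\to\RR^{m\times n}$ be an injective affine map with image $\R$, and
let
\[
\W=\bigl\{\theta\in\RR^d: R(\theta)\in\Omega\ \text{ and }\
R(\theta)C_A\cap\R=\{R(\theta)\}\bigr\}.
\]
Then $\W$ is open and $\kappa\circ R:\W\to\HH$ is a local parametrization. Both
this map and its inverse are given by rational functions.
\end{lemma}
\begin{proof}
The condition $R(\theta)\in E_K$ is a system of $mn$ linear equations
$B(K)\theta=b(K)$, whose coefficients are affine functions of $K$. On the open
set of matrices $K\in\RR^{m\times n}$ with $\rank B(K)=d$, put
\begin{equation}\label{eq.xi}
\xi(K)=\bigl(B(K)^TB(K)\bigr)^{-1}B(K)^Tb(K).
\end{equation}
Let $\U$ be the open subset on which, in addition, $R(\xi(K))\in\Omega$.

For $K\in\HH$, Lemma \ref{lem.fibres} gives $\dim E_K+\dim\R=mn$. Hence $E_K$
meets $\R$ in exactly one point if and only if it meets the direction space of
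$\R$ only in $0$. That is, for $K\in\HH$,
\begin{equation}\label{eq.onepoint}
E_K\cap\R\text{ is a single point}\iff\rank B(K)=d,
\end{equation}
and the point is then $R(\xi(K))$.

Suppose that $R(\theta)\in\Omega$, and put $K=\kappa(R(\theta))$. Then
$E_K=R(\theta)C_A$. By \eqref{eq.onepoint}, $\theta\in\W$ if and only if
$\rank B(K)=d$, which is an open condition on $\theta$. When it holds,
$\xi(K)=\theta$ and $K\in\HH\cap\U$. Conversely, let $K\in\HH\cap\U$ and
$\theta=\xi(K)$. Then $R(\theta)\in E_K\cap\Omega$ by \eqref{eq.onepoint}, so
$\kappa(R(\theta))=K$ and $\theta\in\W$. Thus $\kappa\circ R$ maps $\W$
bijectively onto $\HH\cap\U$, and its inverse is the restriction of $\xi$.
\end{proof}

\begin{theorem}\label{thm.manifold}
Let $(F,G)$ be controllable, taken in the form \eqref{eq.brunovsky}, and let
$\ualpha$ satisfy \eqref{eq.rosenbrock}.
\begin{itemize}
\item[(i)] $\HH$ is an embedded submanifold of $\RR^{m\times n}$ of dimension
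$mn-N$.
\item[(ii)] The orbit space $\Omega/\wC_A$ has a unique manifold structure for
which the projection $\pi:\Omega\to\Omega/\wC_A$ is a submersion, and
\[
\bar\kappa:\Omega/\wC_A\longrightarrow\HH,\qquad H\wC_A\longmapsto Z(H)P(H)^{-1},
\]
is a diffeomorphism.
\end{itemize}
\end{theorem}
\begin{proof}
Given $H\in\Omega$, choose a linear complement $L$ of $HC_A$ in
$\RR^{m\times n}$. Apply Lemma \ref{lem.slice} with $\R=H+L$ and $R(0)=H$. Then
$0\in\W$, so we obtain a local parametrization around $\kappa(H)$. As
$\kappa(\Omega)=\HH$, this proves (i). Moreover, $R\circ\xi$ restricts to a
smooth local section of $\kappa:\Omega\to\HH$ through $H$. So $\kappa$ is a
submersion.

By Lemma \ref{lem.fibres}, $\bar\kappa$ is a well-defined bijection. If we use
it to transport the manifold structure of $\HH$, then
$\pi=\bar\kappa^{-1}\circ\kappa$ is a submersion. For any structure that makes
$\pi$ a submersion, $\bar\kappa$ is locally $\kappa$ composed with a section of
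$\pi$, and $\bar\kappa^{-1}$ is locally $\pi$ composed with a section of
$\kappa$. Hence $\bar\kappa$ is a diffeomorphism, and the structure is unique.
\end{proof}

\begin{remark}\label{rem.rank}{\rm
Part (i) is assertion (a). To read (ii) as assertion (b), let $r=\rank G$. Then
$G=[G_1\ \,0]$ with $G_1\in\RR^{n\times r}$, and
$\HH_{(F,G)}=\HH_{(F,G_1)}\times\RR^{(m-r)\times n}$. All the controllability
indices of $(F,G_1)$ are positive, so for this pair $H$ is the top block of
$P(H)$. Thus $H\mapsto P(H)$ identifies $\Omega$, linearly and equivariantly,
with the set $\mathcal P_{(A;\underline r)}$ of \cite{BPZ25}, and $\bar\kappa$
becomes the map $\phi$ of \cite[Theorem 4.8]{BPZ25}.}
\end{remark}

\section{The reduced form}\label{sec.reduced}

We now look for finitely many explicit affine subspaces $\R$ that suffice to
cover $\HH$.

\subsection{Polynomial notation}\label{sec.poly}

Take $A=\diag(A_\la)$ in real Jordan form, where $\la$ runs over the eigenvalues
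with $\operatorname{Im}\la\ge0$. Here $A_\la$ is the direct sum of upper
triangular Jordan blocks for $\la$, of sizes $e_1\ge\dots\ge e_m\ge0$. If $\la$
is not real, each entry $a+b\ii$ of these blocks is replaced by
$\begin{bsmallmatrix}a&b\\-b&a\end{bsmallmatrix}$, and we read a consecutive
pair $(a,b)$ in a row vector as $a+b\ii$. Put
\[
\KK=\RR[\la]\in\{\RR,\CC\},\qquad w_c=\#\{j:e_j\ge c\}\quad(c\ge1).
\]
The dependence of $\KK$, $e_j$ and $w_c$ on $\la$ is left implicit.

Read the entries of a row vector that face the $j$th Jordan block as the
coefficients of $1,t,\dots,t^{e_j-1}$. This gives an identification
\[
\RR^{1\times n}=\bigoplus_\la M_\la,\qquad
M_\la=\bigoplus_{j=1}^m\KK[t]/(t^{e_j}),
\]
under which $A$ acts on $M_\la$ as multiplication by $\la+t$. The semisimple and
nilpotent parts of $A$ act as $\la$ and $t$, and they are polynomials in $A$.
Hence $C_A$ consists of the matrices $\diag(Y_\la)$ in which each $Y_\la$ is a
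$\KK[t]$-endomorphism of $M_\la$. If $H\in\RR^{m\times n}$ is split into the
corresponding column blocks $H_\la$, then $HY$ has the blocks $H_\la Y_\la$.

The block $H_\la$ has $m$ rows, each in $M_\la$. So it is an $m\times m$
polynomial matrix whose $j$th column is taken modulo $t^{e_j}$. We represent
that column by polynomials of degree less than $e_j$, with $\deg0=-\infty$. For
$0\le\ell<e_j$, the coefficient of $t^\ell$ in the entry $(i,j)$ is said to
occupy the \textit{position} $(i,j,\ell)$. We call this position
\textit{pivotal} if
\begin{equation}\label{eq.pivotal}
e_i+\ell\ge e_j,\qquad\text{that is,}\qquad i\le w_{e_j-\ell},
\end{equation}
and \textit{free} otherwise.

An endomorphism $Y_\la$ is given by a matrix of the same kind, whose $i$th row
is the image of the $i$th generator of $M_\la$, and $H_\la Y_\la$ is the matrix
product. The only constraint is that $t^{e_i}$ must annihilate the $i$th row.
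Thus \emph{the endomorphisms are the matrices that vanish at the free
positions}. The entry $(i,j)$ has $\min(e_i,e_j)$ pivotal positions, for a total
of $\sum_j(2j-1)e_j$. Adding over $\la$, with nonreal $\la$ counted twice, we
recover \eqref{eq.N}. Consequently the pivotal positions of $H$ hold $N$ real
numbers and the free positions hold $d$.

\subsection{Reduction of one block}

In this subsection we fix $\la$, real or not, and drop it from the notation.

\begin{definition}\label{def.reduced}
A block $H=(h_{ij})$ is \emph{reduced} if it agrees with $I_m$ at the pivotal
positions; that is, if
\[
h_{ij}\equiv\delta_{ij}\pmod{t^{e_j}}\quad(i\le j),\qquad
\deg h_{ij}<e_j-e_i\quad(i>j).
\]
It is \emph{admissible} if the leading principal minors of orders
$w_1,\dots,w_{e_1}$ of its constant term are nonzero.
\end{definition}

A reduced block comes from a unit lower triangular matrix over $\KK[t]$.
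Therefore it is admissible and its rows generate the $\KK[t]$-module $M$.

\begin{lemma}\label{lem.reduced}
A block $H$ is admissible if and only if there is exactly one endomorphism $Y$
of $M$ such that $HY$ is reduced. This $Y$ is invertible.
\end{lemma}
\begin{proof}
The requirement that $HY$ be reduced is a linear system over $\KK$, with one
unknown and one equation for each pivotal position. Write
$H=\sum_aH^{(a)}t^a$, and write the $j$th column of $Y$ as
$\sum_\ell y_{j,\ell}t^\ell$. The coefficient of $t^\ell$ in the $j$th column of
$HY$ is
\begin{equation}\label{eq.triangular}
H^{(0)}y_{j,\ell}+H^{(1)}y_{j,\ell-1}+\dots+H^{(\ell)}y_{j,0}
\qquad(0\le\ell<e_j).
\end{equation}
By \eqref{eq.pivotal}, the unknowns are the first $w_{e_j-\ell}$ entries of
$y_{j,\ell}$, its other entries being zero, and the equations prescribe the
first $w_{e_j-\ell}$ entries of \eqref{eq.triangular}. Ordered by $j$ and then
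by $\ell$, the system is block triangular. Its diagonal blocks are the leading
principal submatrices of $H^{(0)}$ of orders $w_{e_j-\ell}$, and these orders
run through $w_1,\dots,w_{e_1}$. So it has a unique solution exactly when $H$ is
admissible.

The rows of the reduced block $HY$ generate $M$ and lie in the image of $Y$.
Hence $Y$ is surjective, and so invertible.
\end{proof}

\begin{lemma}\label{lem.cover}
If the rows of a block $H$ generate $M$, then some permutation of the rows makes
$H$ admissible.
\end{lemma}
\begin{proof}
The rows span $M/tM=\KK^{w_1}$, so the first $w_1$ columns of the constant term
of $H$ are independent. Gaussian elimination with row interchanges orders the
rows so that the first $w_1$ leading principal minors are nonzero.
\end{proof}

\section{Local parametrization and local coordinates of $\HH$}\label{sec.param}

A \textit{multi-index} $\sigma=(\sigma_\la)$ is a choice of one $m\times m$
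permutation matrix for each $\la$. A matrix $H\in\RR^{m\times n}$ is
\textit{$\sigma$-reduced} if every block $\sigma_\la H_\la$ is reduced, and
\textit{$\sigma$-admissible} if every such block is admissible. For
$\theta\in\RR^d$, let $R_\sigma(\theta)$ be the $\sigma$-reduced matrix obtained
by placing the entries of $\theta$, in a fixed order, at the free positions of
the blocks $\sigma_\la H_\la$. Thus $R_\sigma$ is an injective affine map onto
the set of $\sigma$-reduced matrices. Put
\[
\Omega_\sigma=\{H\in\Omega:H\text{ is $\sigma$-admissible}\},\qquad
\W_\sigma=\{\theta\in\RR^d:\det P(R_\sigma(\theta))\ne0\}.
\]

\begin{theorem}\label{thm.charts}
Under the hypotheses of Theorem \ref{thm.manifold}, let $A$ be in real Jordan
form.
\begin{itemize}
\item[(i)] The sets $\Omega_\sigma$ are open and dense in $\Omega$, and they
cover it. Each is a union of $\wC_A$-orbits, and each orbit in $\Omega_\sigma$
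contains exactly one $\sigma$-reduced matrix.
\item[(ii)] For every $\sigma$, the map
\[
\varphi_\sigma:\W_\sigma\longrightarrow\HH,\qquad
\varphi_\sigma(\theta)=Z(R_\sigma(\theta))\,P(R_\sigma(\theta))^{-1},
\]
is a local parametrization with image $\kappa(\Omega_\sigma)$, and the local
coordinates are given by \eqref{eq.xi} with $R=R_\sigma$. These finitely many
images cover $\HH$, and each is open and dense in $\HH$.
\item[(iii)] The map $\pi\circ R_\sigma$ is a diffeomorphism from $\W_\sigma$
onto the open subset $\pi(\Omega_\sigma)$ of $\Omega/\wC_A$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) A matrix is $\sigma$-admissible when the product of the squared moduli of
certain minors is nonzero. This product is a real polynomial in $H$, equal to
$1$ at $R_\sigma(0)$. So $\Omega_\sigma$ is open and dense in $\Omega$. If
$H\in\Omega$, the vectors $h_iA^\ell$ span $\RR^{1\times n}$, so the rows of
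each $H_\la$ generate $M_\la$. By Lemma \ref{lem.cover}, $H$ lies in some
$\Omega_\sigma$.

By Lemma \ref{lem.reduced}, applied to each $\sigma_\la H_\la$, a matrix $H$ is
$\sigma$-admissible if and only if exactly one $Y\in C_A$ makes $HY$
$\sigma$-reduced, and then $Y\in\wC_A$. This condition is unchanged when $H$ is
replaced by $HX$ with $X\in\wC_A$, because $Y\mapsto XY$ permutes $C_A$. The
rest of (i) follows.

(ii) Every $R_\sigma(\theta)$ is $\sigma$-admissible, so it is the only
$\sigma$-reduced matrix in $R_\sigma(\theta)C_A$. Hence Lemma \ref{lem.slice}
applies to $R=R_\sigma$ with $\W=\W_\sigma$. By (i), $R_\sigma(\W_\sigma)$ is a
set of representatives of the orbits in $\Omega_\sigma$, so the image of
$\varphi_\sigma$ is $\kappa(\Omega_\sigma)$. Covering and density follow from
(i), since $\kappa:\Omega\to\HH$ is continuous and surjective.

(iii) We have $\pi\circ R_\sigma=\bar\kappa^{-1}\circ\varphi_\sigma$.
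\end{proof}

\begin{remark}\label{rem.same}{\rm
For the pair $(F,G_1)$ of Remark \ref{rem.rank}, these are the charts of
\cite{BPZ25}, up to the order of the coordinates. Indeed, sorting the columns of
$H_\la$ first by the power of $t$ turns the Jordan form into the Weyr form used
there, and does not change $\kappa(H)$. The coefficient of $t^\ell$ becomes the
matrix called $R_{1,\ell+1}$ in \cite[Section 5]{BPZ25}. There the indices $i$
are divided into groups, the $a$th group being given by $e_i=e_1-a+1$. The
blocks prescribed in \cite[Remark 5.7]{BPZ25} are the $R^{(\ell+1)}_{ab}$ with
$b\ge a-\ell$, which is condition \eqref{eq.pivotal}, and their prescribed
values are those of the identity. An admissible sequence of indices lists the
rows that $\sigma_\la$ places first, and it is defined by the same minors. For
nonreal $\la$, the operation $\diamond$ of \cite{BPZ25} takes a complex matrix
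to its real form, which is invertible exactly when the complex matrix is. So
Theorem \ref{thm.charts} gives assertion (c), with the same reduced forms and
the same domains.}
\end{remark}

We close by computing the chart of \cite[Example 6.2]{BPZ25} in this notation.

\begin{example}{\rm
Let $n=5$, $m=2$, $(k_1,k_2)=(3,2)$, $\alpha_5=s^2(s^2+1)$ and $\alpha_4=s$.
Then $N=7$ and $d=3$. We have
$\RR^{1\times5}=\RR[t]/(t^2)\oplus\RR\oplus\CC$, and $A$ multiplies the three
components by $t$, $0$ and $\ii$. The reduced blocks are
$\begin{bsmallmatrix}1&0\\a&1\end{bsmallmatrix}$ for $\la=0$ and
$\begin{bsmallmatrix}1&0\\b+c\ii&0\end{bsmallmatrix}$ for $\la=\ii$. Let
$\sigma_0$ interchange the rows and let $\sigma_\ii=I_2$. The rows of
$R_\sigma(a,b,c)$ are
\[
h_1=(a,1,1),\qquad h_2=(1,0,b+c\ii),
\]
and those of $P$ are $h_1,h_2,h_1A,h_2A,h_1A^2$. Now
\[
h_1A-a\,h_2A+ac\,h_1A^2=(0,0,(1-ab)\ii),
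\]
while $h_1,h_2,h_2A,h_1A^2$ and $(0,0,\ii)$ always form a basis. So
$\W_\sigma=\{(a,b,c):ab\ne1\}$. The rows of $Z$ are $h_1A^3=(0,0,-\ii)$ and
$h_2A^2=b\,h_1A^2+c\,h_1A^3$. With $\delta=(ab-1)^{-1}$, we obtain
\[
K=\varphi_\sigma(a,b,c)=
\begin{bmatrix}
0&0&\delta&-a\delta&ac\delta\\
0&0&c\delta&-ac\delta&b+ac^2\delta
\end{bmatrix}.
\]
The local coordinates are $a=-K_{14}/K_{13}$, $c=K_{23}/K_{13}$ and
$b=K_{25}-cK_{15}$.}\hfill$\Box$
\end{example}

\section{Conclusions}

For a controllable pair and an assignable similarity class, the manifold
structure of $\HH$, its description as an orbit space and its reduced-form
charts all follow from two linear systems. One has the solution \eqref{eq.xi}
and gives the coordinates of a feedback matrix. The other,
\eqref{eq.triangular}, gives the reduced form by forward substitution. The
auxiliary results of \cite{BPZ25} on nonsquare truncated observability matrices,
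such as its Proposition 4.2, are not needed in this argument and have not been
reproved.

\end{document}
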